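# Concave Full-Block Multipliers Lose a Worst-Case Factor of Order √d in Data-Driven LPV State-Feedback Synthesis with d Scheduling Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verhoek, Tóth and Abbas synthesize state feedback for *linear parameter-varying* (LPV) systems directly from data by solving a *semidefinite program* (SDP). Their closed loop is quadratic in the scheduling vector $p$, and the SDP handles this with a concave full-block multiplier tested at the vertices of the scheduling polytope. We determine the cost of this step for noise-free, persistently exciting data. The benchmark is the best decay rate attainable with an affine gain and a constant quadratic Lyapunov function, and the worst case is taken over all state and input dimensions. If the SDP averages the coefficients of $p_ip_j$ and $p_jp_i$, or splits them freely, the factor lost lies between $\sqrt d/20$ and $\frac54(\sqrt d+1)$ on *every* $d$-dimensional polytope. On simplices it is $(1+o(1))\sqrt d$. If the coefficients are copied unchanged, the loss is infinite for $d\ge2$: a three-state plant has a deadbeat affine controller, yet the SDP is infeasible. With free splitting, the loss is also bounded by a polynomial in the number of inputs alone.

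## 1 Introduction

The LPV framework makes it possible to design controllers for time-varying and nonlinear plants with *linear matrix inequalities* (LMIs). Verhoek, Tóth and Abbas [1] showed that, for state feedback, one measured trajectory can replace the model. Their method allows both the input matrix and the gain to depend on the scheduling, which few LMI designs do; see [2] for a model-based one.

The closed loop is then quadratic in the scheduling. To obtain finitely many LMIs, [1] uses the full-block S-procedure [3, 4] with a multiplier that is concave in the scheduling, so that vertex checks suffice. For noise-free, persistently exciting data, the data-based representation is exact. Once the classes of gains and Lyapunov functions are fixed, this step is therefore the only source of conservatism. The loss of necessity is acknowledged in [1], but not quantified.

For multiplier relaxations, exactness tests and convergent hierarchies are available [5]. The best-known a priori bound is the matrix cube theorem [6], shown to be sharp in [7]. It concerns affine dependence, for which vertex tests are exact. For scalar quadratics, the closest relatives of the concave multiplier are the difference-of-convex bounds, which are known to be dominated by copositive bounds [8, 9]. Obstructions to exact convexification are studied in [10]. We know of no earlier determination of the worst-case loss of the concave multiplier. Synthesis adds a difficulty, because the solver may avoid an unfavorable closed loop by choosing another gain or Lyapunov matrix.

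Our contributions, all for noise-free, persistently exciting data, are:

- **C1:** With averaged coefficients, the loss is at most $\frac54(\sqrt d+1)$ on every polytope, and at most $\sqrt{d+1}$ on simplices. With free splitting and $m$ inputs, it is at most $177m^5$.
- **C2:** Even with free splitting, the worst-case loss is at least $\sqrt d/20$ on every polytope, and at least $(1-o(1))\sqrt d$ on simplices. The plants we construct defeat all affine gains and all constant Lyapunov matrices at once.
- **C3:** With copied coefficients, the worst-case loss is infinite on every polytope of dimension $d\ge2$.

The upper bounds adapt the classical technique of factoring through Hilbert space with John's ellipsoid. Hadamard, anticommuting and Gaussian matrices are standard tools for separating such factorization norms from supremum norms; see [11].

Section 2 states the problem, and Section 3 eliminates the data and the multiplier. Section 4 proves C1, and Section 5 proves C2 and C3. Section 6 gives explicit examples and recalls known tests that avoid the loss. Section 7 concludes. The classical results we use are stated in the appendix.

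#### Notation

We write $n,m,d$ for the dimensions $n_{\rm x},n_{\rm u},n_{\rm p}$ of [1]. The Euclidean, spectral, Frobenius and nuclear norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle U,C\rangle=\operatorname{tr}U^\top C$. The vector of ones is $\mathbf 1$.

A block matrix $C=[C_{ij}]$ is *block-symmetric* if $C_{ij}=C_{ji}$. It is a *leading matrix* of a quadratic matrix polynomial if $\sum_{i,j=1}^d p_ip_jC_{ij}$ is the degree-two part of that polynomial. For a matrix $\Phi$ with blocks indexed by $0,\dots,d$, put
$$\Phi[p]=\begin{bmatrix}I\\p\otimes I\end{bmatrix}^\top\Phi\begin{bmatrix}I\\p\otimes I\end{bmatrix},$$
and let $\Phi_{22}$ be the submatrix with block indices $1,\dots,d$.

## 2 Problem setting

Consider the plant
$$x_{k+1}=A(p_k)x_k+B(p_k)u_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\quad p_k\in\mathbb P,\tag{1}$$
where $\mathbb P\subset\mathbb R^d$ is a polytope with nonempty interior. The functions $A$, $B$ and the gain $K$ are affine, with coefficients $A_i,B_i,K_i$ for $i=0,\dots,d$. Put $\mathcal A=[A_0\cdots A_d]$, $\mathcal B=[B_0\cdots B_d]$ and $M(p)=A(p)+B(p)K(p)$. The best decay rate within the design class of [1] is
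$$\rho=\inf_{K\text{ affine},\ P\succ0}\ \max_{p\in\mathbb P}\|P^{-1/2}M(p)P^{1/2}\|.\tag{2}$$

Given a noise-free trajectory, let $\mathcal G$ have columns $(x_k;\,p_k\otimes x_k;\,u_k;\,p_k\otimes u_k)$, and let $X_+$ have columns $x_{k+1}$. Then $X_+=[\mathcal A\ \ \mathcal B]\,\mathcal G$. Throughout, the data satisfy the following condition from [1].

**Condition 1 (Persistency of excitation).** The matrix $\mathcal G$ has full row rank.

The SDP of [1, Theorem 3] asks for $P\succ0$, $Y_0$, $\bar Y=[Y_1\cdots Y_d]$, $\mathcal F$, $F_Q$ and a symmetric multiplier $\Xi$ of order $4nd$ such that
$$\begin{bmatrix}P&0&0\\0&I_d\otimes P&0\\Y_0&\bar Y&0\\0&I_d\otimes Y_0&I_d\otimes\bar Y\end{bmatrix}=\mathcal G\mathcal F,\tag{3a}$$
$$F(p):=\mathcal F\begin{bmatrix}I\\p\otimes I\\p\otimes p\otimes I\end{bmatrix}=F_Q[p]\quad\text{for all }p,\tag{3b}$$
$$J^\top\Xi J\prec W,\qquad \Xi_{22}\prec0,\qquad\begin{bmatrix}I\\\Delta(v)\end{bmatrix}^\top\Xi\begin{bmatrix}I\\\Delta(v)\end{bmatrix}\succeq0\ \text{ at all vertices }v.\tag{3c}$$
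Here $J=\operatorname{blkdiag}(\mathbf 1_d\otimes I_{2n},I_{2nd})$, $\Delta(p)=\operatorname{diag}(p)\otimes I_{2n}$, and $\Xi_{22}$ is the lower right block of order $2nd$. The requirement $\Xi_{22}\prec0$ is what we call concavity of the multiplier.

With $F_Q^{ij}$ denoting the blocks of $F_Q$, the $(i,j)$ block of $W$ is
$$\begin{bmatrix}\delta_{i0}\delta_{j0}P&X_+F_Q^{ij}\\(X_+F_Q^{ji})^\top&\delta_{i0}\delta_{j0}P\end{bmatrix},\qquad i,j=0,\dots,d.$$
This is the matrix $W$ of [1] after the permutation effected there by $L_{21}$ and $L_{22}$. The gain is $K_i=Y_iP^{-1}$.

Let $\mathcal F^{ij}$ be the block of $\mathcal F$ that multiplies entry $(i,j)$ of $p\otimes p$. For $i,j\ge1$, identity (3b) fixes only the sums $F_Q^{ij}+F_Q^{ji}$. We therefore distinguish three programs:

- The *free* program imposes nothing further.
- The *averaged* program imposes $F_Q^{ij}=\frac12(\mathcal F^{ij}+\mathcal F^{ji})$.
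- The *copied* program imposes $F_Q^{ij}=\mathcal F^{ij}$. This is the reading suggested by [1, Remark 2(iii)], where $F_Q$ is obtained by rearranging $\mathcal F$.

#### Problem statement

The *loss* of a program on $\mathbb P$ is the infimum of all $\lambda>0$ with the following property: the program is feasible for every plant with $\rho<1/\lambda$, of any dimensions $n$ and $m$, and for all data satisfying Condition 1. Since $\rho$ is homogeneous in $(A,B)$, this measures the factor lost in decay rate. We want to determine the three losses $\lambda_{\rm free}$, $\lambda_{\rm avg}$ and $\lambda_{\rm copy}$, of which $\lambda_{\rm free}$ is the smallest.

## 3 Eliminating the data and the multiplier

Given $P$, $K$ and a leading matrix $C$ of $M(p)P$, define $H(p)$ and the block matrix $\hat C$ by
$$H(p)=\begin{bmatrix}P&M(p)P\\PM(p)^\top&P\end{bmatrix},\qquad\hat C_{ij}=\begin{bmatrix}0&C_{ij}\\C_{ji}^\top&0\end{bmatrix}.$$
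A *certificate* consists of $P\succ0$, an affine $K$, such a matrix $C$, and an affine matrix function $G(p)=G_0+\bar G(p\otimes I_{2n})$ with
$$\bar G^\top\bar G\succeq\hat C,\qquad G(v)^\top G(v)\prec H(v)\ \text{ at all vertices }v.\tag{4}$$
The first inequality makes $H-G^\top G$ concave. Hence the second holds on all of $\mathbb P$.

**Lemma 1 (Certificates).**

1. If the free program is feasible, a certificate exists. If the copied program is feasible, one exists with $C_{ij}=B_iK_jP$.
2. If a certificate exists in which the columns of all $C_{ij}-C_{ji}$ lie in $\operatorname{im}\mathcal B$, the free program is feasible. If $C$ is block-symmetric, the averaged program is feasible.

*Proof.* Multiplying (3a) by $[\mathcal A\ \ \mathcal B]$ gives $X_+F(p)=M(p)P$ and $X_+\mathcal F^{ij}=B_iK_jP$. Thus $W[p]=H(p)$ and $W_{22}=\hat C$, where $C_{ij}=X_+F_Q^{ij}$.

For item 1, put $\Phi=J^\top\Xi J$. Since $\Delta(v)(\mathbf 1\otimes I)=v\otimes I$, condition (3c) gives $\Phi\prec W$, $\Phi_{22}\prec0$ and $\Phi[v]\succeq0$. For small $\varepsilon>0$, factor
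$$W-\Phi-\varepsilon I=[G_0\ \ \bar G]^\top[G_0\ \ \bar G].\tag{5}$$
Then (4) holds.

For item 2, put $Y_i=K_iP$ and solve (3a) for $\mathcal F$, which Condition 1 allows. Choose $F_Q$ satisfying (3b) with
$$F_Q^{ij}=\tfrac12(\mathcal F^{ij}+\mathcal F^{ji})+\tfrac12X_+^\dagger(C_{ij}-C_{ji}),\qquad i,j\ge1.$$
Since $\operatorname{im}X_+\supseteq\operatorname{im}\mathcal B$, we have $X_+F_Q^{ij}=C_{ij}$. Now use (5) to define $\Phi$. For small $\varepsilon>0$, we obtain $\Phi\prec W$, $\Phi_{22}\prec0$ and $\Phi[v]\succ0$.

For $\zeta\in\mathbb R^{2nd}$, let $\bar\zeta\in\mathbb R^{2n}$ be the average of its $d$ blocks. Let $\Xi$ represent the quadratic form
$$(\zeta,w)\mapsto\begin{bmatrix}\bar\zeta\\w\end{bmatrix}^\top\Phi\begin{bmatrix}\bar\zeta\\w\end{bmatrix}+\tau|\zeta-\mathbf 1\otimes\bar\zeta|^2.$$
Then $J^\top\Xi J=\Phi$ and $\Xi_{22}=\Phi_{22}$. After substituting $w=\Delta(v)\zeta$, the first term is positive definite on the kernel of the second. By Finsler's lemma, the vertex conditions hold for large $\tau$. ∎

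If $B$ is constant and $\rho<1$, we can take $C=0$ and $G=0$. The loss thus comes entirely from the varying input matrix.

Certificates, together with the side conditions in Lemma 1, are preserved by changes of state coordinates. They are also preserved by invertible substitutions $p=p_0+Tp'$, under which $C$ becomes $(T\otimes I)^\top C(T\otimes I)$ and $\bar G$ becomes $\bar G(T\otimes I)$. By John's theorem (Fact A), we may therefore assume that there is a random vector $q\in\mathbb P$ such that
$$\mathbb Eq=0,\qquad\mathbb Eqq^\top=I,\qquad|p|^2\le d\ \text{ on }\mathbb P.\tag{6}$$

For a simplex with vertices $v_0,\dots,v_d$, we take $q$ uniform on the vertices. Its barycentric coordinates are $\theta(p)=\mathbf 1/(d+1)+\Theta p$, where
$$\mathbf 1^\top\Theta=0,\qquad[v_0\cdots v_d]\,\Theta=I,\qquad\Theta\Theta^\top=\frac1{d+1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{d+1}\Big).\tag{7}$$
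The last identity follows by computing the covariance of $\theta(q)$.

## 4 Feasibility guarantees

### 4.1 Bounds in the scheduling dimension

**Theorem 1 (Upper bounds).** Every $d$-dimensional polytope satisfies $\lambda_{\rm avg}\le\frac54(\sqrt d+1)$. If it is centrally symmetric, then $\lambda_{\rm avg}\le\sqrt d+1$. If it is a simplex, then $\lambda_{\rm avg}\le\sqrt{d+1}$.

*Proof.* Let $\gamma>\rho$. Choose $K$ and state coordinates such that $\|M(p)\|\le\gamma$ on $\mathbb P$, and take $P=I$. Then $H=I+\mathcal M$, where $\mathcal M(p)$ is symmetric and has norm at most $\gamma$ on $\mathbb P$. Write $\mathcal M=\mathcal M_0+\mathcal M_1+\mathcal M_2$ for its homogeneous parts.

Let $C$ be the block-symmetric leading matrix of $M$. Then
$$2\mathcal M\big(\tfrac{p+p'}2\big)=\sum_{i,j}p'_ip_j\hat C_{ij}+(\text{terms in }p\text{ only})+(\text{terms in }p'\text{ only}).\tag{8}$$
We also use that $(tI+T)^2/(4t)\succeq T$ for symmetric $T$ and $t>0$.

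*General polytopes.* With $t=2\gamma/\sqrt d$, put
$$S(p)=2\,\mathbb E\big[q\otimes\mathcal M\big(\tfrac{p+q}2\big)\big],\qquad G(p)=\frac{t\,p\otimes I+S(p)}{2\sqrt t}.$$
By (6) and (8), $S(p)=S(0)+\hat C(p\otimes I)$. Hence $G$ is affine and $\bar G^\top\bar G=(tI+\hat C)^2/(4t)\succeq\hat C$.

The coordinates of $q$ are orthonormal random variables, so Bessel's inequality gives $\|S(p)\|\le2\gamma$ on $\mathbb P$. Expanding $S(0)$ gives
$$(p\otimes I)^\top S(p)=\mathcal M_2(p)+\tfrac12\mathcal M_1(p)+\tfrac12L(p),\qquad L(p):=\mathbb E[(p^\top q)\mathcal M(q)].$$
Since $G^\top G=\frac t4|p|^2I+\frac12(p\otimes I)^\top S+\frac1{4t}S^\top S$, we obtain on $\mathbb P$
$$H-G^\top G\succeq(1-\gamma\sqrt d)I+\big(\mathcal M_0+\tfrac34\mathcal M_1+\tfrac12\mathcal M_2\big)-\tfrac14L.\tag{9}$$
The middle term equals $\frac98\mathcal M(2p/3)-\frac18\mathcal M(0)$, so its norm is at most $\frac54\gamma$. Also $\|L(p)\|\le\gamma|p|\le\gamma\sqrt d$. Thus (4) holds if $\frac54\gamma(\sqrt d+1)<1$.

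*Centrally symmetric polytopes.* Take $q$ symmetric. Then $L=\mathcal M_1$, and the last two terms of (9) sum to $\frac12(\mathcal M(0)+\mathcal M(p))$. Thus (4) holds if $\gamma(\sqrt d+1)<1$.

*Simplices.* Let $T$ have blocks $2\mathcal M((v_a+v_b)/2)$. With $t=2\gamma\sqrt{d+1}$, put
$$G(p)=\frac{(tI+T)(\theta(p)\otimes I)}{2\sqrt t}.$$
By (7) and (8), $\bar G^\top\bar G\succeq(\Theta\otimes I)^\top T(\Theta\otimes I)=\hat C$. At a vertex,
$$G(v_a)^\top G(v_a)=\tfrac t4I+\mathcal M(v_a)+\tfrac1t\sum_b\mathcal M\big(\tfrac{v_a+v_b}2\big)^2\preceq\mathcal M(v_a)+\gamma\sqrt{d+1}\,I.$$
Thus (4) holds if $\gamma\sqrt{d+1}<1$.

In each case, take $\gamma$ close to $\rho$ and apply Lemma 1. ∎

### 4.2 A bound in the number of inputs

A large loss in the free program also requires many inputs.

**Proposition 1 (Few inputs).** For all $n$, $d$ and $\mathbb P$, the free program is feasible whenever $\rho<1/(177m^5)$.

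*Proof.* Take $\gamma$, $K$ and $P=I$ as above. Let $\mathbb D=\mathbb P-\mathbb P\supseteq\mathbb P$, and let $|\cdot|_{\mathbb D}$ be the norm with this unit ball.

Let $B'$ and $K'$ be the linear parts of $B$ and $K$. Put $N(\delta)=B'(\delta)K'(\delta)$, and let $N(\delta,\delta')$ be the associated symmetric bilinear form. The identity
$$N(p-p')=2M(p)+2M(p')-4M\big(\tfrac{p+p'}2\big)$$
gives $\|N(\delta)\|\le8\gamma$ on $\mathbb D$. Polarization then gives $\|N(\delta,\delta')\|\le16\gamma$ on $\mathbb D\times\mathbb D$.

From a compact spanning set one can choose a basis of maximal determinant. By Cramer's rule, all elements of the set then have coordinates in $[-1,1]$. Apply this to $\{K'(\delta)\eta:\delta\in\mathbb D,\ |\eta|\le1\}$ within its span. We obtain a matrix $Q$ with $k\le m$ columns $K'(\delta_a)\eta_a$, and a factorization $K'=Q\tilde K$ with $\|\tilde K(\delta)\|\le\sqrt k\,|\delta|_{\mathbb D}$.

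The subspace $V=\{\delta:K'(\delta)\eta_a=0\text{ for all }a\}$ has codimension at most $k^2$. For $\delta\in V$, the columns of $B'(\delta)Q$ are $2N(\delta,\delta_a)\eta_a$. Hence $\|B'(\delta)Q\|\le32\gamma\sqrt k\,|\delta|_{\mathbb D}$ on $V$.

Now choose such a basis for the image of $\mathbb D$ in $\mathbb R^d/V$. This gives at most $k^2$ points $w_l\in\mathbb D$ and linear forms $\varphi_l$, bounded by one on $\mathbb D$, such that $\delta^\circ:=\delta-\sum_l\varphi_l(\delta)w_l\in V$. Then
$$N(\delta)=\big(B'(\delta^\circ)Q\big)\tilde K(\delta^\circ)+\sum_lN(w_l,\delta+\delta^\circ)\,\varphi_l(\delta).$$
Each term is a product of two linear functions. Since $|\delta^\circ|_{\mathbb D}\le1+k^2$ on $\mathbb D$, the products of their maximal norms on $\mathbb D$ sum to at most
$$\beta=32\gamma k(1+k^2)^2+16\gamma k^2(2+k^2)\le176\gamma m^5.$$

Rescale the two factors of each nonzero term to have equal maximal norms, and concatenate them. This gives $N(p)=R(p)S(p)$ with $R,S$ linear and $\|R(p)\|^2,\|S(p)\|^2\le\beta$ on $\mathbb P$. The columns of $R$ lie in $\operatorname{im}\mathcal B$.

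Take $C_{ij}=R_iS_j$ and $G=[R^\top\ \ S]/\sqrt2$. Then $\bar G^\top\bar G-\hat C$ is the Gram matrix of the coefficients of $[R^\top\ \ {-S}]/\sqrt2$, so it is positive semidefinite. Also $H-G^\top G\succeq(1-\gamma-\beta)I$, which is positive definite for $\gamma$ close to $\rho$. Lemma 1 completes the proof. ∎

## 5 Lower bounds

### 5.1 Forcing the closed loop

We first show that the Lyapunov matrix of a certificate bounds the nuclear norm of its leading matrix. Split the state as $x=(y,z)$ with $y\in\mathbb R^r$. Let $P^y$ and $C^y_{ij}$ be the upper left $r\times r$ blocks of $P$ and $C_{ij}$, and put $C^y=[C^y_{ij}]$.

**Lemma 2 (Nuclear norm obstruction).** Under (6), every certificate satisfies $\|C^y\|_*<2\operatorname{tr}P^y$.

*Proof.* Keep only the $y$-coordinates in both halves of (4), and call the resulting affine function $G^y$. Taking traces and averaging over $q$ gives
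$$\|G_0^y\|_F^2+\|\bar G^y\|_F^2<2\operatorname{tr}P^y.$$
The positive semidefinite matrix $(\bar G^y)^\top\bar G^y$ dominates a symmetric permutation of $\begin{bmatrix}0&C^y\\(C^y)^\top&0\end{bmatrix}$. Its trace is therefore at least the sum of the positive eigenvalues of the latter, which is $\|C^y\|_*$. ∎

Next we turn a quadratic matrix polynomial into a plant whose closed loop cannot avoid it. Let $U=[U_{ij}]\ne0$ consist of $d\times d$ blocks of size $r\times r$, let $N_{\rm a}$ be affine, and put
$$R(p)=(p\otimes I_r)^\top U,\qquad N(p)=N_{\rm a}(p)+\sum_{i,j}p_ip_jU_{ij},$$
$$\omega=\|U\|,\qquad\nu=\max_{\mathbb P}\|N(p)\|,\qquad\sigma=\lambda_{\min}\Big(\sum_{i,j}U_{ij}^\top U_{ij}\Big).$$
For $\kappa>(1+\nu)\omega$, consider the plant with $y\in\mathbb R^r$ and $z,u\in\mathbb R^{dr}$ given by
$$y^+=N_{\rm a}(p)y+\kappa(p\otimes I_r)^\top z+R(p)u,\qquad z^+=u-p\otimes y.\tag{10}$$
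The state $z$ stores any deviation from the feedback $u=p\otimes y$ and feeds it back to $y$ with gain $\kappa$.

**Lemma 3 (Forcing).** Under (6), the plant (10) has $\rho\le\nu$ and admits data satisfying Condition 1. If
$$\sigma\ge2\omega+\frac{\omega^2\sqrt d\,(1+\nu)}{\kappa-\omega},\tag{11}$$
then the copied program is infeasible. If, in addition, $U$ is block-symmetric, the free program is infeasible.

*Proof.* The feedback $u=p\otimes y$ gives
$$M(p)=\begin{bmatrix}N(p)&\kappa(p\otimes I)^\top\\0&0\end{bmatrix}.$$
Taking $P=\operatorname{blkdiag}(I,\varepsilon I)$ with $\varepsilon\downarrow0$ shows that $\rho\le\nu$.

For a constant $p\ne0$, the variable $\tilde y=y-R(p)z$ obeys
$$\tilde y^+=N(p)\tilde y+\big(N(p)R(p)+\kappa(p\otimes I)^\top\big)z.$$
The coefficient of $z$ has full row rank because $\kappa>\nu\omega$, and $z^+$ can be assigned freely. Any state can thus be reached from any other in two steps. One trajectory can therefore visit any finite list of triples $(x,p,u)$, so Condition 1 can be met.

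Now suppose that the program in question is feasible, and take a certificate from Lemma 1. Let $V_y$ and $V_z$ be the two block rows of $P^{1/2}$, with Frobenius norms $a$ and $b$. Then $P^y=V_yV_y^\top$ and $\operatorname{tr}P^y=a^2$. Since $H(p)\succ0$, we have $M(p)PM(p)^\top\prec P$. Hence
$$\|TM(p)P^{1/2}\|_F\le\|TP^{1/2}\|_F\qquad\text{for all matrices }T\text{ and all }p\in\mathbb P.\tag{12}$$

First take $T=[I\ \ {-R(p)}]$. This matrix annihilates $B(p)$, so for every gain
$$\|N(p)V_y+\kappa(p\otimes I)^\top V_z\|_F\le\|V_y-(p\otimes I)^\top UV_z\|_F.$$
Put $p=q$ and take root mean squares, using $\mathbb E\|(q\otimes I)^\top V\|_F^2=\|V\|_F^2$. The triangle inequality gives
$$(\kappa-\omega)\,b\le(1+\nu)\,a.\tag{13}$$

Next write $K(p)=[p\otimes I\ \ 0]+D(p)$. Then $D(p)=[0\ \ I]M(p)$. Applying (12) with $T=[0\ \ I]$ and averaging over $q$ gives
$$\sum_{j=1}^d\|D_jP^{1/2}\|_F^2\le b^2.\tag{14}$$

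Suppose that $C_{ij}=B_iK_jP$. Writing $U_{i\bullet}$ and $U_{\bullet j}$ for the block rows and columns of $U$, we have
$$C^y_{ij}=U_{ij}P^y+U_{i\bullet}D_jP^{1/2}V_y^\top.$$
By (14), Cauchy–Schwarz, (13) and (11),
$$\begin{aligned}\langle U,C^y\rangle&=\sum_{i,j}\operatorname{tr}(U_{ij}^\top U_{ij}P^y)+\sum_j\operatorname{tr}\big(V_y^\top U_{\bullet j}^\top UD_jP^{1/2}\big)\\&\ge\sigma a^2-\omega^2\sqrt d\,ab\ \ge\ 2\omega a^2.\end{aligned}$$
Hence $\|C^y\|_*\ge2a^2$, contradicting Lemma 2.

If $U$ is block-symmetric, then $\langle U,C^y\rangle$ depends only on the sums $C_{ij}+C_{ji}$. These are the same for all leading matrices, so the contradiction also applies to the free program. ∎

**Corollary 1.** If $U$ is block-symmetric and $\sigma>0$, then $\lambda_{\rm free}\ge\sigma/(2\omega\nu)$.

*Proof.* Multiply $U$ and $N_{\rm a}$ by any $s>2\omega/\sigma$. Then (11) holds for large $\kappa$, and the resulting plant has $\rho\le s\nu$. ∎

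### 5.2 The sharp constant on simplices

**Theorem 2 (Simplices).** Let $\mathbb P$ be a simplex of dimension $d\ge2$, and let $\ell\ge d$ be a prime power with $\ell\equiv3\pmod4$. Then
$$\frac{d-1}{d+1}\cdot\frac d{\sqrt\ell}\ \le\ \lambda_{\rm free}\ \le\ \lambda_{\rm avg}\ \le\ \sqrt{d+1}.$$
In particular, both losses are $(1+o(1))\sqrt d$ as $d\to\infty$.

*Proof.* The upper bound is Theorem 1. For a block-symmetric $T=[T_{ab}]_{a,b=0}^d$, put
$$N(p)=\sum_{a,b}\theta_a(p)\theta_b(p)T_{ab},\qquad U=(\Theta\otimes I)^\top T(\Theta\otimes I).$$
Then $U$ is the block-symmetric leading matrix of $N$. Let $T_a=\sum_bT_{ab}$. Expanding with (7), and dropping the positive semidefinite term that comes from $\sum_aT_a$, gives
$$\omega\le\frac{\|T\|}{d+1},\qquad\sum_{i,j}U_{ij}^\top U_{ij}\succeq\frac1{(d+1)^2}\Big(\sum_{a,b}T_{ab}^\top T_{ab}-\frac2{d+1}\sum_aT_a^\top T_a\Big).\tag{15}$$

By Fact B, there is a skew-symmetric matrix $h$ of order $d+1$ with off-diagonal entries $\pm1$ and $\|h\|\le\sqrt\ell$. There are also pairwise anticommuting, symmetric, orthogonal matrices $E_0,\dots,E_d$. Set
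$$T_{ab}=h_{ab}E_aE_b.$$
For $a\ne b$, both $h_{ab}$ and $E_aE_b$ change sign when $a$ and $b$ are exchanged, so $T$ is block-symmetric. It is obtained from $h\otimes I$ by multiplying on both sides with $\operatorname{blkdiag}(E_a)$, so $\|T\|\le\sqrt\ell$.

Anticommutation gives $(\sum_bc_bE_b)^2=|c|^2I$. Hence $T_a^\top T_a=dI$, while $T_{ab}^\top T_{ab}=I$ for $a\ne b$. By (15),
$$\omega\le\frac{\sqrt\ell}{d+1},\qquad\sigma\ge\frac{d(d-1)}{(d+1)^2}.$$
On the simplex, the triangle inequality and Jensen's inequality give
$$\|N(p)\|\le\sum_a\theta_a\Big(\sum_{b\ne a}\theta_b^2\Big)^{1/2}\le\Big(\sum_b\theta_b^2(1-\theta_b)\Big)^{1/2}\le\frac12,$$
where the last step uses $\theta_b(1-\theta_b)\le\frac14$. Corollary 1 now gives the lower bound. By Fact B, we can choose $\ell$ with $\ell/d\to1$. ∎

### 5.3 Arbitrary polytopes

No choice of scheduling polytope avoids the square-root growth.

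**Theorem 3 (All polytopes).** Every $d$-dimensional polytope satisfies
$$\sqrt d/20\le\lambda_{\rm free}\le\lambda_{\rm avg}\le\tfrac54(\sqrt d+1).$$
Plants with at most $25d(d+1)$ states and $25d^2$ inputs suffice for the lower bound.

*Proof.* Assume (6). The scalar plant $x^+=x+p_1u$ admits data satisfying Condition 1 and has $\rho=1$. It has no certificate, because $M(0)=1$. Hence $\lambda_{\rm free}\ge1$, which settles $d\le400$.

For $d>400$, put $r=25d$. Let $\Gamma_{ij}$, $1\le i,j\le d$, be independent $r\times r$ standard Gaussian matrices. Take $U_{ij}=\frac12(\Gamma_{ij}+\Gamma_{ji})$ and $N_{\rm a}=0$. Fact C gives three estimates.

- The matrix $U$ is the average of two standard Gaussian matrices of order $dr$. Hence $\mathbb E\omega\le2\sqrt{dr}=10d$.
- Let $f$ be the maximum of $\sum_{i,j}p_ip'_j\,\xi^\top\Gamma_{ij}\eta$ over unit vectors $p,p',\xi,\eta$. Then $\mathbb Ef\le2\sqrt d+2\sqrt r=12\sqrt d$. By (6), $\nu\le df$.
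- Stack the blocks $\Gamma_{ii}$ and $(\Gamma_{ij}+\Gamma_{ji})/\sqrt2$ for $i<j$. The result is a standard Gaussian matrix with $rd(d+1)/2$ rows and $r$ columns, whose smallest singular value is $\sqrt\sigma$. Hence $\mathbb E\sqrt\sigma\ge5\sqrt d\,(d/\sqrt2-1)$.

Each of $\omega$, $f$ and $-\sqrt\sigma$ is a 1-Lipschitz function of the Gaussian entries. Each therefore exceeds its mean by more than 2 with probability at most $e^{-2}<\frac13$. Consequently, some realization satisfies
$$\omega\le10.01\,d,\qquad\nu\le12.1\,d^{3/2},\qquad\sqrt\sigma\ge3.52\,d^{3/2}.$$
For this realization, $\sigma/(2\omega\nu)>\sqrt d/20$. Corollary 1 and Theorem 1 complete the proof. ∎

### 5.4 Copied coefficients

**Theorem 4 (Infinite loss).** On every polytope of dimension $d\ge2$, there is a plant with $d+1$ states and $d$ inputs such that:

1. an affine gain drives every state to zero in two steps, under every scheduling sequence, and $\rho=0$;
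2. the copied program is infeasible for all data satisfying Condition 1, and such data exist.

Hence $\lambda_{\rm copy}=\infty$.

*Proof.* In (10), take $r=1$, $N_{\rm a}=0$, $U=2(e_1e_2^\top-e_2e_1^\top)$ and $\kappa\ge2+\sqrt d$. Then $N\equiv0$, so $\nu=0$, while $\omega=2$ and $\sigma=8$. Thus (11) holds and Lemma 3 applies. The feedback $u=py$ gives $M(p')M(p)=0$ for all $p,p'$. ∎

Copying in the opposite order, $F_Q^{ij}=\mathcal F^{ji}$, fails on the same plant. Since $r=1$, it only transposes $C^y$, which preserves the nuclear norm.

**Remark 1 (Performance synthesis).** The programs for quadratic cost, generalized $\mathcal H_2$ norm and $\ell_2$-gain in [1, Theorems 4–6] all imply (3). For Theorems 4 and 6 there, delete the performance coordinates and exchange the two remaining halves. For Theorem 5, discard the negative semidefinite term in $W$. On our plants, the corresponding versions of these programs are therefore infeasible for every choice of weights and performance level.

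## 6 Examples and improved conditions

### 6.1 A three-state example

The square $[-1,1]^2$, which is the scheduling set in the first two simulation studies of [1], satisfies (6). Theorem 4 with $\kappa=4$ gives
$$y^+=2(p_1u_2-p_2u_1)+4(p_1z_1+p_2z_2),\qquad z_1^+=u_1-p_1y,\qquad z_2^+=u_2-p_2y.$$
The feedback $u_i=p_iy$ is deadbeat because $p_1p_2-p_2p_1=0$. The copied program cannot use this cancellation and is infeasible. The averaged program has the same size and is feasible. By Theorem 1, it is feasible for every plant on the square with $\rho<\sqrt2-1$.

### 6.2 An explicit family with few states

The anticommuting matrices in Theorem 2 have exponential size. Half of the sharp constant is already attained with $d+1$ states and $d$ inputs.

Let $d+1\ge4$ be a power of two. In (15), take $r=1$ and let $T$ be the symmetric Sylvester–Hadamard matrix. Then $\|T\|=\sqrt{d+1}$ and $\sum_aT_a^2=(d+1)^2$, so
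$$\nu\le1,\qquad\omega\le(d+1)^{-1/2},\qquad\sigma\ge\frac{d-1}{d+1}.$$
By Corollary 1, the loss on these plants is at least $(d-1)/(2\sqrt{d+1})$. Since $m=d$, the exponent 5 in Proposition 1 cannot be lowered below $\frac12$.

### 6.3 Removing the loss

The growth with $d$ can be avoided by the Pólya-type tests of [5, 12], whose first level is the pairwise test of [13]. These tests are known, and the estimate below is the matrix form of the one in [12]. We include it to show that the improvement by a factor of order $\sqrt d$ is attainable from the same data.

Write $H(p)$ with $X_+F(p)$ in place of $M(p)P$, so that it is linear in $(P,\mathcal F)$.

**Proposition 2 (Pólya-type conditions).** Fix an integer $s\ge2$. Impose (3a), $P\succ0$ and
$$\frac1{s-1}\Big(sH(\bar v)-\frac1s\sum_{a=1}^sH(v_a)\Big)\succ0\tag{16}$$
for every multiset $v_1,\dots,v_s$ of vertices, where $\bar v$ is its mean. Every solution gives a stabilizing gain, and a solution exists whenever $\rho<(s-1)/(s+1)$.

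*Proof.* Let $H(\cdot,\cdot)$ be the symmetric biaffine form with $H(p,p)=H(p)$. The left side of (16) is the average of $H(v_a,v_b)$ over $a\ne b$. For independent random vertices with mean $p$, its expectation is $H(p)$. Thus (16) gives $H(p)\succ0$ on $\mathbb P$, which implies quadratic stability.

Conversely, if $P=I$ and $\|M(p)\|\le\gamma$ on $\mathbb P$, the left side of (16) is at least $\big(1-\gamma\frac{s+1}{s-1}\big)I$. ∎

For $s=2$ and $n_{\rm v}$ vertices, this gives a loss of at most 3 with $n_{\rm v}(n_{\rm v}+1)/2$ LMIs of order $2n$ and no multiplier.

## 7 Conclusion

For noise-free, persistently exciting data, affine gains and constant Lyapunov matrices, we have determined how far the synthesis SDP of [1] can be improved in the worst case. For $d\ge2$, averaging the mixed coefficients reduces the loss from infinite to order $\sqrt d$ at no computational cost. No other splitting improves this order on any polytope, or the leading constant on simplices. Going further requires a different relaxation, and Pólya-type tests then bring the loss arbitrarily close to one.

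Our lower bounds concern the condition $\Xi_{22}\prec0$. They do not cover partially concave multipliers or scheduling-dependent Lyapunov matrices. The sharp constant on boxes remains open, as does the growth exponent in the number of inputs, which lies between $\frac12$ and 5.

## References

1. C. Verhoek, R. Tóth, H. S. Abbas, "Direct data-driven state-feedback control of linear parameter-varying systems," arXiv:2211.17182.
2. A. P. Pandey, M. C. de Oliveira, "A new discrete-time stabilizability condition for linear parameter-varying systems," *Automatica* 79, 2017.
3. C. W. Scherer, "LPV control and full block multipliers," *Automatica* 37, 2001.
4. F. Wu, K. Dong, "Gain-scheduling control of LFT systems using parameter-dependent Lyapunov functions," *Automatica* 42, 2006.
5. C. W. Scherer, "Relaxations for robust linear matrix inequality problems with verifications for exactness," *SIAM J. Matrix Anal. Appl.* 27, 2005.
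6. A. Ben-Tal, A. Nemirovski, "On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty," *SIAM J. Optim.* 12, 2002.
7. J. W. Helton, I. Klep, S. McCullough, M. Schweighofer, "Dilations, linear matrix inequalities, the matrix cube problem and beta distributions," *Mem. Amer. Math. Soc.* 257, 2019.
8. K. M. Anstreicher, S. Burer, "D.C. versus copositive bounds for standard QP," *J. Global Optim.* 33, 2005.
9. I. M. Bomze, M. Locatelli, F. Tardella, "New and old bounds for standard quadratic optimization: dominance, equivalence and incomparability," *Math. Program.* 115, 2008.
10. "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821.
11. G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.* 49, 2012.
12. I. M. Bomze, E. de Klerk, "Solving standard quadratic optimization problems via linear, semidefinite and copositive programming," *J. Global Optim.* 24, 2002.
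13. H. O. Wang, K. Tanaka, M. F. Griffin, "An approach to fuzzy control of nonlinear systems: stability and design issues," *IEEE Trans. Fuzzy Syst.* 4, 1996.
14. F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.
15. R. E. A. C. Paley, "On orthogonal matrices," *J. Math. and Phys.* 12, 1933.
16. K. R. Davidson, S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## Appendix: Classical results used

**Fact A (John's theorem [14]).** Suppose the ellipsoid of least volume containing a convex body in $\mathbb R^d$ is the ball of radius $\sqrt d$ about the origin. Then the contact points support a probability measure with mean zero and covariance $I$. If the body is centrally symmetric, the measure can be taken symmetric. Every convex body can be put in this position by an invertible affine map.

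**Fact B (Sign matrices and anticommuting matrices).** For each prime power $\ell\equiv3\pmod4$, there is a skew-symmetric matrix $h$ of order $\ell+1$ with off-diagonal entries $\pm1$ and $h^\top h=\ell I$ [15]. Its principal submatrices have norm at most $\sqrt\ell$. By the prime number theorem for arithmetic progressions, the least such $\ell\ge d$ is $(1+o(1))d$.

The matrices
$$E_a=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes a}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(d-a)},\qquad a=0,\dots,d,$$
are symmetric, orthogonal and pairwise anticommuting.

**Fact C (Gaussian estimates; see [16]).**

1. For an $a\times b$ standard Gaussian matrix with $a\ge b$, the largest singular value has mean at most $\sqrt a+\sqrt b$, and the smallest has mean at least $\sqrt a-\sqrt b$.
2. A 1-Lipschitz function of independent standard Gaussians exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.
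3. For a standard Gaussian tensor $\Gamma$ of size $n_1\times\dots\times n_k$, the maximum of $\langle\Gamma,x_1\otimes\dots\otimes x_k\rangle$ over unit vectors has mean at most $\sum_i\sqrt{n_i}$.

Item 3 follows from the Sudakov–Fernique comparison with $\sum_i g_i^\top x_i$, where the $g_i$ are independent standard Gaussian vectors. The comparison applies because $|x\otimes y-x'\otimes y'|^2\le|x-x'|^2+|y-y'|^2$ for unit vectors.
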